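# A STEP SIZE BARRIER FOR CONTRACTIVE LINEARLY IMPLICIT DISCRETIZATION OF GRADIENT FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex gradient flow is contractive everywhere, but the pseudo-transient iterations derived from it are not. This paper determines how large a contractive step can be, in the Euclidean norm and with the step size held fixed under perturbation. Suppose that the Hessian is $M$-Lipschitz and bounded below by $\mu$, with no prescribed upper bound, and put $s=M\|\nabla f\|/\mu^2$. In dimension two or higher, every consistent one-step scheme that combines gradients and Hessians at $N$ points by fixed smooth formulas loses contractivity, for some such $f$, at a step of size $O(\mu^{-1}s^{-\gamma_N})$ as $s\to\infty$, where $\gamma_N=2^{N-1}/(2^N-1)$. The exponent is attained by $N$ Newton corrections of the implicit Euler equation. For $N=1$ the resulting law is switched evolution relaxation. In that case we also allow arbitrary locally Lipschitz formulas tuned to the problem constants, and show that the best contraction factor is $1-(2+o(1))/s$.

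**AMS subject classifications.** 65L04, 65L20, 65K10, 90C25

**Key words.** gradient flows, contractive methods, transitional methods, linearly implicit methods, switched evolution relaxation, lower bounds

## 1. Introduction

When $f:\mathbb R^n\to\mathbb R$ is convex, two solutions of the gradient flow

$$\frac{dx}{dt}=-\nabla f(x)\tag{1.1}$$

never move apart. The implicit Euler method has the same property for every step size, provided that its nonlinear equation is solved exactly. Stopping after one Newton correction gives the pseudo-transient iteration [7]

$$\phi(x;\epsilon)=x-\left(\epsilon^{-1}I+\nabla^2f(x)\right)^{-1}\nabla f(x).\tag{1.2}$$

Its step size is commonly chosen by switched evolution relaxation (SER) [13],

$$\epsilon\,\|\nabla f(x)\|=\text{constant},\tag{1.3}$$

so that (1.2) turns into Newton's method near the equilibrium.

Chu and Liao [1] call this behavior transitional, and propose it together with contractivity as a basis for designing gradient integrators. Their contractivity analysis is mainly concerned with a neighborhood of the equilibrium. At other points with a positive definite Hessian, they observe that (1.2) is contractive for $\epsilon$ below an unspecified threshold $\Upsilon(x)$. They also point out the tension between such a threshold and the unbounded steps needed for the transition [1, Section 2.2]. We ask how large $\Upsilon$ can be made by any redesign of the scheme.

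### 1.1. Examples of schemes

Let $G>0$ be a bound for the gradient at the current point. An *$N$-point scheme* starts from $y_1=x$ and computes

$$y_{i+1}=x+\epsilon G\,A_i\!\left(\frac{g_1}{G},\epsilon H_1,\ldots,\frac{g_i}{G},\epsilon H_i\right),\qquad i=1,\ldots,N,\tag{1.4}$$

where $g_j=\nabla f(y_j)$ and $H_j=\nabla^2f(y_j)$. Its output is $\phi(x;\epsilon)=y_{N+1}$. Each $A_i$ is a fixed $\mathbb R^n$-valued $C^\infty$ map, defined on an open set that contains all arguments with positive semidefinite matrices. The scheme is *consistent* if it is exact for linear $f$, that is, if

$$A_N(g,0,\ldots,g,0)=-g.\tag{1.5}$$

We assume neither linearity nor rotational symmetry. When the $A_i$ are linear in the gradients, as in the following examples, $G$ cancels.

**Example 1.** Explicit Runge–Kutta methods are of this form, as are the usual Rosenbrock and exponential Rosenbrock methods. Any number of linear solves and matrix functions may be used. Only the evaluation points are counted.

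**Example 2.** Taking $N$ Newton corrections of the implicit Euler equation gives

$$(I+\epsilon H_i)(y_{i+1}-y_i)=x-y_i-\epsilon g_i,\qquad i=1,\ldots,N.\tag{1.6}$$

The case $N=1$ is (1.2).

### 1.2. Goals in step size selection

Suppose that $\nabla^2f\succeq\mu I$ and that $\nabla^2f$ is $M$-Lipschitz. The dimensionless number

$$s:=\frac{MG}{\mu^2}$$

is large when we are far from the region where Newton's method is guaranteed to converge. The two goals distinguished in [1] lead to different step sizes there.

*Decreasing the potential.* Regularized Newton methods obtain descent from (1.2) with $\epsilon$ of order $(MG)^{-1/2}=\mu^{-1}s^{-1/2}$ [9]. One point per step suffices.

*Contracting perturbations.* It has long been known that linearization can destroy the contractivity of an implicit method; see Sandberg and Shichman [10] and the background in [5, Chapter IV]. Stability estimates for semi-implicit methods under restrictions on the nonlinearity are given in [4, 6]. Deuflhard [3, Section 6.4] derives a rule resembling (1.3) from an estimate for the residual of (1.2).

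The closest barrier is due to Dahlquist and Jeltsch [2], and was adapted to convex gradient systems by Sanz-Serna and Zygalakis [11]. If the gradient is $L$-Lipschitz, a consistent explicit $N$-stage Runge–Kutta method can satisfy their algebraic condition for contractivity only when $\epsilon L\le2N$. The paper [11] also constructs a convex potential on which a particular explicit method expands, for each sufficiently small step. These barriers do not cover methods that use Hessians, whose purpose is to make the step size independent of $L$.

Our main result identifies the restriction that takes their place. For $n\ge2$, the largest contractivity threshold of a consistent $N$-point scheme has the order

$$\Upsilon\asymp\frac1\mu\,s^{-\gamma_N},\qquad \gamma_N:=\frac{2^{N-1}}{2^N-1}=1,\ \frac23,\ \frac47,\ \frac8{15},\ \ldots\tag{1.7}$$

as $s\to\infty$. The constant in the upper bound depends on the scheme. Thus SER is the best possible law for one point, each further point improves the exponent, and no fixed number of points reaches the exponent $1/2$ available for descent.

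This paper is organized as follows. In Section 2 we show that (1.6) attains (1.7) while remaining transitional. In Section 3 we prove the matching barrier. In Section 4 we find the asymptotically best contraction factor for one-point schemes, including its constant.

## 2. Contractivity

All norms are Euclidean or induced by the Euclidean norm. For a symmetric tensor $T$ of order three, $T[\xi]$ is the matrix obtained by contraction with $\xi$. For $\mu,M>0$, let $\mathcal F(\mu,M)$ be the class of $C^3$ functions on $\mathbb R^n$ with $\nabla^2f\succeq\mu I$ and $\|\nabla^3f\|\le M$. All our counterexamples will be $C^\infty$.

### 2.1. The contractivity threshold

As in [1], neighboring points are advanced with the same step size. Accordingly, $\phi'$ denotes the derivative in $x$ with $\epsilon$ and $G$ fixed. We define $\Upsilon=\Upsilon(\mu,M,G)$ as the supremum of all $\bar\epsilon\ge0$ such that

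$$\|\phi'(x;\epsilon)\|\le1\quad\text{whenever}\quad 0<\epsilon\le\bar\epsilon,\quad f\in\mathcal F(\mu,M),\quad\|\nabla f(x)\|\le G.$$

We use the abbreviations

$$\eta:=\epsilon\mu,\qquad\theta:=\epsilon^2MG=\eta^2s,\qquad q:=2^{N-1}.\tag{2.1}$$

Replacing $f(y)$ by $f(\epsilon Gy)/(\epsilon G^2)$ reduces the question to $\epsilon=G=1$ and the class $\mathcal F(\eta,\theta)$.

The derivative $\phi'$ involves third derivatives of $f$, which the scheme does not see. These can be prescribed almost freely.

**Lemma 2.1.** *Given a point $z$, a symmetric tensor $T$, and $\delta>0$, there is a $C^\infty$ function $h$ supported within distance $\delta$ of $z$ such that*

$$\nabla h(z)=0,\quad\nabla^2h(z)=0,\quad\nabla^3h(z)=T,\quad\|\nabla^2h\|\le\delta,\quad\|\nabla^3h\|\le\|T\|+\delta.$$

*Proof.* Take $z=0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $h(y)=\chi(K^{-1}\ln\|y\|)\,T[y,y,y]/6$. Its support lies in $\|y\|\le e^{-K}$, and the $k$-th derivative of the cutoff is $O(K^{-1}\|y\|^{-k})$ for $k=1,2,3$. It suffices to take $K$ large. □

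### 2.2. Contractive and transitional methods

We first establish what can be achieved. The argument uses the standard Newton–Kantorovich estimates.

**Theorem 2.2.** *Let $\phi$ be the scheme (1.6), let $f\in\mathcal F(\mu,M)$, and suppose that $\|\nabla f(x)\|\le G$. Put $t=\eta/(1+\eta)$. If*

$$\epsilon\le\frac1{2\mu}\max\{s^{-1},s^{-\gamma_N}\},\tag{2.2}$$

*then*

$$\|\phi'(x;\epsilon)\|\le1-\frac t2,\qquad\|\nabla f(\phi(x;\epsilon))\|\le\left(1-\frac t2\right)\|\nabla f(x)\|.\tag{2.3}$$

*If $s\le1$ and equality holds in (2.2), then also $\|\nabla f(\phi(x;\epsilon))\|\le3s\|\nabla f(x)\|$.*

*Proof.* Put $F(y)=y-x+\epsilon\nabla f(y)$, so that $F'\succeq(1+\eta)I$. Write $d_i=y_{i+1}-y_i$ and $\delta_i=\epsilon M\|d_i\|/(1+\eta)$. We have $\|d_1\|\le(1-t)\epsilon\|g_1\|$ and $\|F(y_{i+1})\|\le\epsilon M\|d_i\|^2/2$. Hence

$$\delta_1\le st^2,\qquad\delta_{i+1}\le\delta_i^2/2,\qquad\delta_N\le2(\delta_1/2)^q.$$

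Differentiating (1.6) gives $(I+\epsilon H_i)y_{i+1}'=I-\epsilon\nabla^3f(y_i)[d_i]\,y_i'$, and therefore

$$\|y_{i+1}'\|\le1-t+\delta_i\|y_i'\|,\qquad y_1'=I.\tag{2.4}$$

If $2\eta s\le1$, then every $\delta_i\le t/2$, and the first inequality in (2.3) follows by induction. Otherwise (2.2) forces $s>1$, $q\ge2$, and $\eta\le\frac12s^{-\gamma_N}$. Then every $\delta_i\le1/4$ and every $\|y_i'\|\le2$. The same conclusion follows from

$$2\delta_N\le2^{2-q}\eta^{2q}s^q\le2^{3-3q}\eta\le t/2.$$

Let $z$ be the zero of $F$. Strong monotonicity gives $\|z-x\|\le(1-t)\epsilon\|g_1\|$ and

$$\|y_{N+1}-z\|\le\|F(y_{N+1})\|\le\tfrac12\delta_N\epsilon\|g_1\|.$$

Since $\epsilon\nabla f(y_{N+1})=F(y_{N+1})+x-y_{N+1}$, we obtain

$$\|\nabla f(y_{N+1})\|\le(1-t+\delta_N)\|g_1\|.$$

This completes (2.3). When $\eta=1/(2s)$, we have $1-t\le2s$ and $\delta_N\le s$, which proves the last assertion. □

Suppose that at every step we take $G=\|\nabla f(x)\|$ and equality in (2.2). Then every step is contractive. Starting from $s=s_0>1$, the iteration reaches $s\le1$ in $O(s_0^{\gamma_N})$ steps. From there on the rule is SER, and convergence is quadratic.

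**Example 3.** For (1.2), inequality (2.4) reads

$$\|\phi'(x;\epsilon)\|\le1-t+st^2.\tag{2.5}$$

Thus SER with a constant at most $\mu/M$ is contractive at every point, although its steps are unbounded. The bound (2.5) is sharp. To see this, take $\mu'\|y\|^2/2+G\langle e_1,y\rangle$, insert the third derivative $M'e_1^{\otimes3}$ at the origin by Lemma 2.1, and let $\mu'\downarrow\mu$ and $M'\uparrow M$. Consequently $\mu\Upsilon=1/(s-1)$ for $s>1$.

**Example 4.** The $p$-step BDF-based iterations of [1] have the form

$$(I+\epsilon\beta\nabla^2f(x_k))(x_{k+1}-x_k)=\sum_{j=0}^{p-1}\alpha_jx_{k-j}-x_k-\epsilon\beta\nabla f(x_k),$$

with $\beta>0$ and $\sum_j\alpha_j=1$. Take $n=1$ and a constant history. Let $H=f''(x_k)$, $T=f'''(x_k)$, and $d=x_{k+1}-x_k$. The linearized iteration has characteristic polynomial

$$(1+\epsilon\beta H)z^p+\epsilon\beta Td\,z^{p-1}-\sum_j\alpha_jz^{p-1-j}.$$

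Its value at $z=1$ is $\epsilon\beta(H+Td)$. The functions of Example 3 make this negative as soon as $\beta\epsilon\mu(s-1)>1$. There is then a real eigenvalue larger than $1$, which excludes contractivity in any norm. Raising $p$ does not improve on the exponent of SER.

## 3. The barrier for $N$-point schemes

We now show that no other choice of the formulas $A_i$ improves the exponent in Theorem 2.2.

**Theorem 3.1.** *Let $n\ge2$, fix a consistent $N$-point scheme with $\epsilon=G=1$, and let $\Lambda>2N$. There are $c,\theta_0>0$ with the following property. For every $0<\theta\le\theta_0$ and for $\eta=c\,\theta^{2^{N-1}}$, there is a $C^\infty$ function $f$ satisfying*

$$\eta I\preceq\nabla^2f\preceq\Lambda I,\qquad\|\nabla^3f\|\le\theta,\qquad\|\nabla f(0)\|\le1,\tag{3.1}$$

*for which $\|\phi'(0)\|>1+\eta$.*

**Corollary 3.2.** *For every consistent $N$-point scheme in dimension $n\ge2$, there is a constant $C$ such that $\mu\Upsilon\le Cs^{-\gamma_N}$ for all sufficiently large $s$. The scheme (1.6) satisfies $\mu\Upsilon\ge\frac12s^{-\gamma_N}$.*

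*Proof.* Choose $\epsilon$ so that $\eta=(cs^q)^{-1/(2q-1)}$. Then $\theta=\eta^2s$ satisfies $\eta=c\theta^q$ and tends to zero as $s\to\infty$. Apply Theorem 3.1 and undo the scaling. The second assertion follows from Theorem 2.2. □

The condition $\Lambda>2N$ is also sharp, because $N$ equal explicit Euler substeps are nonexpansive when $0\preceq\nabla^2f\preceq2NI$.

The proof of Theorem 3.1 perturbs a quadratic function with a flat direction $e_1$ and a stiff direction $e_2$. We first separate the evaluation points into groups whose data can be varied independently. Varying the third derivatives then shows that the motion along $e_1$ cannot respond to the Hessians. Finally, tilting the flat direction shows that each group contributes no more to that motion than a stable explicit Euler step.

Hiding perturbations between evaluation points is a standard device for lower bounds [12], and mollified convex interpolation is used in [11]. The inequality reached in Lemma 3.5 corresponds to a diagonal entry of the condition in [2]. The number $2^{N-1}$ also occurs in the Kung–Traub conjecture [8], which concerns a different quantity and is not used here.

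### 3.1. Grouping the evaluation points

Suppose that Theorem 3.1 fails. Then for every integer $\ell\ge2$ there are $\theta\le1/\ell$ and $\eta=\theta^q/\ell$ such that

$$\|\phi'(0)\|\le1+\eta\quad\text{for every smooth }f\text{ satisfying (3.1)}.\tag{3.2}$$

All asymptotic notation in this section refers to $\ell\to\infty$, possibly along a subsequence. Put $\omega=1/\ln\ell$. Both $\theta$ and $\eta/\theta^q$ tend to zero faster than every power of $\omega$.

Fix $b\in\mathbb R^n$ with $\|b\|<1$ and $\lambda\in(0,\Lambda)$, and put

$$H_0=\lambda e_2e_2^\top,\qquad f_0(y)=\langle b,y\rangle+\tfrac12\langle H_0y,y\rangle.$$

Implied constants may depend on the scheme, $b$, and $\lambda$.

Partition $\{1,\ldots,N\}$ into $m$ groups, numbered in order of their first elements. The first evaluation point of group $k$ is its *leader* $\hat y_k$. Given vectors $a=(a_1,\ldots,a_m)$ and symmetric matrices $B=(B_1,\ldots,B_m)$, run the scheme from $x=0$, supplying it for $j$ in group $k$ with

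$$g_j=b+H_0y_j+a_k+(B_k-H_0)(y_j-\hat y_k),\qquad H_j=B_k.\tag{3.3}$$

Call this the *model run* $(a,B)$, and denote its output by $\Psi(a,B)$, with components $\Psi_1,\ldots,\Psi_n$.

Write $B^0=(H_0,\ldots,H_0)$. The model run $(0,B^0)$ is the actual run on $f_0$. Near $(0,B^0)$, the points and the output are smooth functions of $(a,B)$ that do not depend on $\ell$. Moreover, $\hat y_k$ depends only on the parameters of groups $1,\ldots,k-1$.

**Lemma 3.3.** *Along a subsequence there are a fixed partition, a constant $C$, vectors $a^*=o(1)$, and radii $\rho$ with*

$$\omega^C\theta^{q/2-1}\le\rho\le\theta^{-1/2},\tag{3.4}$$

*such that the following statements hold for $\tau=\omega\theta\rho$ and $r=\omega\tau\rho$.*

1. *If $\|a-a^*\|\le r$, $B_k\succeq0$, and $\|B_k-H_0\|\le\omega\tau$, then the model run $(a,B)$ is the actual run on a convex $C^\infty$ function $f_{a,B}$. Uniformly, $\nabla^2f_{a,B}\preceq(\lambda+o(1))I$ and $\|\nabla^3f_{a,B}\|=o(\theta)$. The Hessian equals $B_k$ on a ball containing the $\rho/20$-neighborhoods of all points of group $k$. Different groups are at least $\rho/2$ apart.*
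2. *If $\|a-a^*\|\le r$ and $B=B^0$, then every point is within distance $\omega r$ of its leader.*

*Proof.* We refine the partition repeatedly. At a stage with $m$ groups we have a smooth convex function $f$ and a radius $\rho$ with these properties:

- $\omega^C\theta^{2^{m-2}-1}\le\rho\le\theta^{-1/2}$ for some constant $C$.
- $\nabla^2f\preceq(\lambda+o(1))I$ and $\|\nabla^3f\|=o(\theta)$.
- In the run on $f$, the leaders $z_k$ are at least $\rho$ apart, and every point is within $o(\rho)$ of its leader.
- $\nabla^2f=H_0$ on the ball of radius $\rho$ about each $z_k$, and $a_k^\circ:=\nabla f(z_k)-\nabla f_0(z_k)=o(1)$.

The run on $f$ is then the model run $(a^\circ,B^0)$, so its points are bounded. Initially we take one group, $f=f_0$, and $\rho=\theta^{-1/2}$.

To obtain statement 1, consider

$$P_0(y)=\max\left\{\frac{\|y\|^2}2,\ \max_k\left(\frac{\|y\|^2-\|y-z_k\|^2}2+\frac{\rho^2}{50}\right)\right\}.$$

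This function is convex. It is affine with gradient $z_k$ within distance $\rho/5$ of $z_k$, and equals $\|y\|^2/2$ outside these balls. Let $P$ be its mollification at radius $\rho/20$. Then $\nabla P=z_k$ within distance $\rho/10$ of $z_k$, and $\nabla^2P=I$ at distance greater than $\rho/4$ from all leaders. Since $0\le P_0-\|y\|^2/2\le\rho^2/50$, we have $\nabla^2P=O(1)$ and $\nabla^3P=O(1/\rho)$.

Put $a_k^*=a_k^\circ+\tau z_k$. Let $\chi$ be a fixed smooth cutoff, equal to $1$ on the ball of radius $1/3$ and supported inside the ball of radius $1/2$. With $\hat y_k=\hat y_k(a,B)$, define

$$f_{a,B}(y)=f(y)+\tau P(y)+\sum_k\chi\!\left(\frac{y-z_k}\rho\right)\left[\langle a_k-a_k^*,y-\hat y_k\rangle+\tfrac12\langle(B_k-H_0)(y-\hat y_k),y-\hat y_k\rangle\right].$$

The points of the model run $(a,B)$ differ from those of the run on $f$ by $O(\tau+r)=o(\rho)$. They therefore lie well inside the balls of radius $\rho/10$ about the $z_k$, where $f_{a,B}$ supplies exactly the data (3.3).

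The $j$-th derivative of the last sum is $O(\omega\tau\rho^{2-j})$. Within distance $\rho/3$ of $z_k$, the Hessian of $f_{a,B}$ is $B_k+\tau\nabla^2P\succeq0$. Between distances $\rho/3$ and $\rho/2$, it is $H_0+\tau I+O(\omega\tau)\succeq0$. Elsewhere $f_{a,B}=f+\tau P$. Hence $f_{a,B}$ is convex. We have added $O(\tau)=o(1)$ to the Hessian and $O(\tau/\rho)=o(\theta)$ to the third derivative. This proves statement 1 at the present stage.

If statement 2 holds along a subsequence, we stop. Otherwise choose $a$ violating it, and consider the run on $f_{a,B^0}$. Its points have fewer than $N^2$ pairwise distances. Thus there is a radius $\rho'=\omega^jr$, with $1\le j\le N^2$, such that no distance lies in $(\omega\rho',\rho']$.

For $\omega<1/2$, being within distance $\omega\rho'$ is then an equivalence relation on these points. Since $\rho'\le\omega r=o(\rho)$, its classes refine the old groups and split at least one of them. Pass to a subsequence on which the new partition is fixed. It has $m'\ge m+1$ groups, and

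$$\rho'\ge\omega^{N^2+2}\theta\rho^2\ge\omega^{C'}\theta^{2^{m-1}-1}\ge\omega^{C'}\theta^{2^{m'-2}-1}.$$

Therefore $f_{a,B^0}$ and $\rho'$ have the four properties required for the next stage.

The process stops at the latest when $m=N$, where statement 2 is trivial. Since $2^{m-2}\le q/2$, we obtain (3.4). □

The passage from $\rho$ to about $\theta\rho^2$ at each split is the source of the exponent $2^{N-1}$. By (3.4), $\eta/(\theta\rho)^2$ tends to zero faster than every power of $\omega$. In particular,

$$\eta=o(\rho),\qquad\eta=o(\theta r),\qquad\sqrt\eta=o(\omega^2\tau),\qquad r\to0.\tag{3.5}$$

The function $f_{a,B}+\eta\|y\|^2$ satisfies (3.1). The added term changes the points and the data by $O(\eta)$, so the points stay in the regions where $f_{a,B}$ is quadratic. It therefore changes $\phi'(0)$ by $O(\eta)$, and (3.2) gives

$$\|\phi'(0)\|\le1+O(\eta)\quad\text{for the function }f_{a,B}.\tag{3.6}$$

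### 3.2. Varying the third derivatives

The next lemma says that the motion in the flat direction cannot make use of the Hessians.

**Lemma 3.4.** *At $(0,B^0)$ we have $\partial_B\Psi_1=0$ and $\partial_a\partial_B\Psi_1=0$.*

*Proof.* For a run on a function $f$, put $T_j=\nabla^3f(y_j)$ and consider the linear recursion

$$W_1=\xi,\qquad W_{i+1}=\xi+A_i'\cdot\big(H_jW_j+d_j,\ T_j[W_j]+S_j\big)_{j\le i}.\tag{3.7}$$

If $d_j=0$ and $S_j=0$, then $W_{N+1}=\phi'(0)\xi$. If instead $\xi=0$, $d_j=\nabla h(y_j)$, and $S_j=\nabla^2h(y_j)$, then $W_i$ is the first variation of $y_i$ when $f$ is perturbed in the direction $h$. In all runs below, the coefficients of (3.7) are bounded.

For an index set $J$ and a symmetric matrix $S$, take $\xi=0$, $d_j=0$, and $S_j=S$ for $j\in J$, with $S_j=0$ otherwise. Let $V_J(S)$ be the first component of the resulting $W_{N+1}$. It is linear in $S$ and additive in $J$. We claim that, for the run on $f_{a,B^0}$ with $\|a-a^*\|\le r$,

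$$\|V_J\|=O(\eta/\theta)\quad\text{for every group }J.\tag{3.8}$$

Some care is needed because evaluation points may coincide. Among the functions

$$f_{a,B^0}+\eta\|y\|^2+h,\qquad h\in C_c^\infty,\quad\|h\|_{C^3}<\eta/2,$$

choose one, $\tilde f$, whose run has the largest number of distinct evaluation points. Under a small further perturbation, distinct points stay distinct. By maximality, coincident points stay coincident. For $\tilde f$ we have $H_j=H_0+O(\eta)$ and $T_j=O(\eta)$, and each $V_J$ has changed by $O(\eta)$. Each group is a union of sets of the form $J=\{j\le N:y_j=z\}$. It thus suffices to prove the bound for $\tilde f$ and such a set $J$.

Let $T$ be a symmetric tensor with $\|T\|\le\theta/2$, put $S=T[e_1]$, and let $W$ be the solution defining $V_J(S)$. This is the first variation under a perturbation that equals $\frac12\langle S(y-z),y-z\rangle$ near $z$ and vanishes near the other points. The first point indexed by $J$ does not move, and coincidences persist. Hence

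$$W_j=0\quad\text{for all }j\in J.\tag{3.9}$$

By Lemma 2.1, we can add $T$ to the third derivative of $\tilde f$ at $z$ while preserving (3.1), the run, and the third derivatives at the other points. For the new function, consider (3.7) with $\xi=e_1$ and no forcing. By (3.9), and since $H_je_1=O(\eta)$ and $T_j=O(\eta)$ for $\tilde f$, the vectors $e_1+W_i$ satisfy this recursion up to $O(\eta)$. Therefore

$$\langle e_1,\phi'(0)e_1\rangle=1+V_J(S)+O(\eta).$$

Applying (3.2) for both $T$ and $-T$ gives $|V_J(S)|=O(\eta)$. Every symmetric matrix $S$ equals $T[e_1]$ for some $T$ with $\|T\|=O(\|S\|)$: integrate $\frac12\langle Sy,y\rangle$ in the first coordinate and take the third derivative. This proves (3.8).

Now differentiate (3.3) with respect to $B_k$ in the direction $S$, at $B=B^0$. We obtain (3.7) with $\xi=0$ and with forcing $S_j=S$, $d_j=S(y_j-\hat y_k)$ on group $k$. By (3.8), statement 2 of Lemma 3.3, and (3.5),

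$$\partial_B\Psi_1(a,B^0)=O(\eta/\theta+\omega r)=o(r)\quad\text{uniformly for }\|a-a^*\|\le r.$$

The left side is a fixed smooth function of $a$. Difference quotients of length $r$ show that its derivative at $a^*$ is $o(1)$. Since $a^*\to0$, both its value and its derivative vanish at $a=0$. □

### 3.3. Tilting the flat direction

Write $a_{k,i}$ for the $i$-th component of $a_k$. The number

$$w_k:=-\frac{\partial\Psi_1}{\partial a_{k,1}}(0,B^0)$$

plays the role of a Runge–Kutta weight for group $k$.

**Lemma 3.5.** *For every $k$, we have $\dfrac{\partial\Psi_1}{\partial a_{k,2}}(0,B^0)=0$ and $0\le w_k\le2/\lambda$.*

*Proof.* Fix $u\in\mathbb R^m$ and $\beta\in\mathbb R$. For $0<\sigma\le\omega^2\tau$, put

$$n_k=e_2+\sigma(u_k-\beta)e_1,\qquad B_k=\lambda n_kn_k^\top,\qquad\xi=e_1+\sigma\beta e_2.$$

Lemma 3.3 provides the function $f=f_{a^*,B}$.

Start the scheme on $f$ from a point $x$ near $0$. Since $f$ is quadratic near each group, the data and the displacements $y_j-x$ form a model run with the same $B$ and with

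$$a_k=\nabla f(\hat y_k)-b-H_0(\hat y_k-x).$$

Differentiate at $x=0$ in the direction $\xi$, and denote the derivatives of $a_k$ and $\hat y_k$ by $\dot a_k$ and $Y_k$. With model derivatives evaluated at $(a^*,B)$, we get

$$\dot a_k=B_kY_k-H_0(Y_k-\xi),\qquad Y_k=\xi+\sum_{l<k}\frac{\partial\hat y_k}{\partial a_l}\dot a_l,\qquad\phi'(0)\xi=\xi+\sum_k\frac{\partial\Psi}{\partial a_k}\dot a_k.\tag{3.10}$$

Each $\dot a_k$ lies in the span of $e_1$ and $e_2$. Also $\dot a_k=\lambda\sigma u_kn_k+(B_k-H_0)(Y_k-\xi)$, so induction on $k$ gives

$$\dot a_k=\lambda\sigma u_ke_2+O(\sigma^2).\tag{3.11}$$

First take $\sigma=\sqrt\eta$, $\beta=0$, and $u$ equal to plus or minus the $k$-th unit vector. The first component of $\phi'(0)e_1$ is then

$$1\pm\lambda\sqrt\eta\,\frac{\partial\Psi_1}{\partial a_{k,2}}(a^*,B^0)+O(\eta).$$

By (3.6),

$$\frac{\partial\Psi_1}{\partial a_{k,2}}(a^*,B^0)=O(\sqrt\eta).\tag{3.12}$$

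Passing to the limit proves the first assertion.

Next take $\sigma=\omega^2\tau$, with $u$ and $\beta$ arbitrary but fixed. By Lemma 3.4, the mixed derivative $\partial_a\partial_B\Psi_1$ is $o(1)$ on the segment from $(a^*,B^0)$ to $(a^*,B)$. Together with (3.12) and (3.5), this yields

$$\frac{\partial\Psi_1}{\partial a_{k,2}}(a^*,B)=o(\sigma).\tag{3.13}$$

Let $K$ be the strictly lower triangular matrix with entries $K_{kl}=\partial\hat y_{k,2}/\partial a_{l,2}$ at $(0,B^0)$, and put $v=\lambda(I+\lambda K)u$. By (3.10) and (3.11), $\lambda\langle n_k,Y_k\rangle=\sigma v_k+o(\sigma)$. Since the first row of $H_0$ vanishes,

$$\dot a_{k,1}=\sigma^2v_k(u_k-\beta)+o(\sigma^2).$$

Put $\zeta=\phi'(0)\xi-\xi$. Using (3.13), we find

$$\zeta_1=-\sigma^2\sum_kw_kv_k(u_k-\beta)+o(\sigma^2),\qquad\zeta_2=-\sigma p+o(\sigma),$$

where $p=-\lambda\sum_ku_k\,\partial\Psi_2/\partial a_{k,2}(0,B^0)$ does not depend on $\beta$.

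By (3.6) and (3.5),

$$2\zeta_1+2\sigma\beta\zeta_2+\zeta_2^2\le\|\phi'(0)\xi\|^2-\|\xi\|^2\le O(\eta)=o(\sigma^2).$$

Dividing by $\sigma^2$ and passing to the limit gives

$$p^2-2\sum_kw_kv_ku_k+2\beta\Big(\sum_kw_kv_k-p\Big)\le0.\tag{3.14}$$

This holds for every $\beta$, so $p=\sum_kw_kv_k$. Choose $u$ so that $v$ is the $k$-th unit vector. Since $K$ is strictly lower triangular, this is possible and gives $u_k=1/\lambda$. Then (3.14) becomes $w_k^2\le2w_k/\lambda$. □

*Proof of Theorem 3.1.* Let $E(b,\lambda)$ be the first component of $\phi(0)$ for the quadratic $f_0$. It is smooth in $b$ and $\lambda\ge0$, and does not depend on any partition or subsequence.

Increasing $\lambda$ by $\delta$ corresponds, to first order, to the model parameters $B_k=H_0+\delta e_2e_2^\top$ and $a_k=\delta\hat y_{k,2}e_2$. By Lemmas 3.4 and 3.5, $\partial E/\partial\lambda=0$. The pair $(b,\lambda)$ was arbitrary subject to $\|b\|<1$ and $0<\lambda<\Lambda$. Consistency therefore gives

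$$E(b,\lambda)=E(b,0)=-b_1.$$

Changing $b_1$ amounts to changing all $a_{k,1}$ equally. Hence

$$1=-\frac{\partial E}{\partial b_1}=\sum_{k=1}^mw_k\le\frac{2N}\lambda.$$

For $2N<\lambda<\Lambda$ this is a contradiction. □

**Example 5.** The assumption $n\ge2$ cannot be dropped. Choose a smooth $\varphi$ with $\varphi(z)=1$ for $z\le1/2$, $\varphi(z)=1/z$ for $z\ge1$, and $1/2\le z\varphi(z)\le1$ in between. In one dimension, the scheme $\phi=x-\epsilon\varphi(\epsilon f'')f'$ has derivative

$$1-z\varphi(z)-\epsilon^2\varphi'(z)f'''f',\qquad z=\epsilon f''.$$

It is nonexpansive whenever $\theta\sup|\varphi'|\le1/2$. Thus one point already gives the exponent $1/2$ when there is no direction to tilt.

## 4. Optimal one-point schemes

For $N=1$ a shorter argument gives explicit constants under weaker assumptions. Consider

$$\phi(x)=x-D(\nabla f(x),\nabla^2f(x)),\tag{4.1}$$

where $D$ is any locally Lipschitz map on pairs of a vector and a positive definite matrix. It need not be consistent, and it may depend arbitrarily on all problem constants.

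Fix $L\in(\mu,\infty]$. The *contraction factor* of $D$ is the supremum of

$$\limsup_{y\to x}\frac{\|\phi(y)-\phi(x)\|}{\|y-x\|}$$

over $f\in\mathcal F(\mu,M)$ with $\nabla^2f\preceq LI$ and points with $\|\nabla f(x)\|\le G$. Let $\nu_*$ be the infimum of these factors over all $D$.

**Theorem 4.1.** *Let $n\ge2$ and $\kappa=\min\{L/\mu,\,1+s\}$. Then*

$$\nu_*\ge\frac{\kappa-1}{\kappa+1}.\tag{4.2}$$

*If $L/\mu\le1+s$, equality is attained by the explicit Euler method. If $L=\infty$, then $s(1-\nu_*)\to2$ as $s\to\infty$.*

*Proof.* Let $D$ have a finite contraction factor $\nu$. Apply Lemma 2.1 to a quadratic function. At every point of differentiability of $D$ with $\|g\|<G$ and $\mu I\prec H\prec LI$, it gives

$$\|\xi-D_gH\xi-D_H[T[\xi]]\|\le\nu\|\xi\|\quad\text{for all }\xi\text{ and }\|T\|\le M.\tag{4.3}$$

Fix $0<G'<G$ and $\mu<h_1<h_2<L$. After mollifying $D$, inequality (4.3) holds everywhere on $\|g\|\le G'$, $h_1I\preceq H\preceq h_2I$, with an arbitrarily small increase in $\nu$. It is preserved by averaging $Q^\top D(Qg,QHQ^\top)$ over orthogonal matrices $Q$. We may therefore assume that $D$ is smooth and that

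$$D(Qg,QHQ^\top)=QD(g,H).\tag{4.4}$$

Taking $Q=-I$ shows that $D(0,H)=0$.

Take $g=G'e_2$, $H=\operatorname{diag}(h_1,h_2,\ldots,h_2)$, and $S=e_1e_2^\top+e_2e_1^\top$. Differentiate (4.4) along rotations of the $(e_1,e_2)$-plane. The first component gives

$$\langle e_2,D\rangle=G'\langle e_1,D_ge_1\rangle+(h_2-h_1)\langle e_1,D_H[S]\rangle.\tag{4.5}$$

Identify that plane with $\mathbb C$ and ignore the other coordinates. The tensor $T[\xi,\xi',\xi'']=M'\operatorname{Im}(\xi\xi'\xi'')$ has norm $M'$ and satisfies $T[e_1]=M'S$. Choose $M'=h_1(h_2-h_1)/G'$, and suppose that $M'\le M$. Then (4.3) with $\xi=e_1$, together with (4.5), gives

$$\langle e_2,D\rangle\ge(1-\nu)G'/h_1.$$

On the other hand, (4.3) with $\xi=e_2$ and $T=0$ gives $\langle e_2,D_ge_2\rangle\le(1+\nu)/h_2$. Integrating from $g=0$ to $g=G'e_2$, we obtain

$$\langle e_2,D\rangle\le(1+\nu)G'/h_2.$$

Thus $\nu\ge(h_2-h_1)/(h_2+h_1)$. Letting $h_1\to\mu$, $G'\to G$, and $h_2\to\kappa\mu$ within the stated restrictions proves (4.2). The choice $D=2g/(L+\mu)$ gives equality when $\kappa=L/\mu$.

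Now let $L=\infty$. By (4.2), $s(1-\nu_*)\le2$, so it remains to construct schemes approaching this value. Fix $1/8<m_0<m$. For $z\ge0$ write $k=1/(1+z)$, and consider

$$\psi(z)=k+k^2p(k),\qquad R(z)=1-z+z^2\psi(z)=k+(1-k)^2p(k).$$

The choice $\psi=\min\{m_0,k\}$ corresponds to a continuous function $p$ on $[0,1]$. It gives $R=\min\{1-z+m_0z^2,\,k\}$, which is at most $k$ and has infimum greater than $-1$. By the Weierstrass theorem there is therefore a polynomial $p$ and a constant $c>0$ such that

$$|\psi(z)|\le m,\qquad|R(z)|\le1-c(1-k)\qquad(z\ge0).\tag{4.6}$$

Use the scheme

$$D(g,H)=\epsilon(I-Z\psi(Z))g,\qquad Z=\epsilon H,\qquad\eta=\epsilon\mu=\frac1{2ms}.$$

Then $\theta=\eta/(2m)$. Put $K=(I+Z)^{-1}$ and, for a unit vector $\xi$, put $X=\epsilon\nabla^3f(x)[\xi]$. The derivative of $K$ in this direction is $-KXK$. Since $\psi(Z)$ is a polynomial in $K$ and $ZK=I-K$,

$$\phi'(x)\xi=R(Z)\xi+\epsilon X\psi(Z)g+(I-K)v,\qquad\|v\|\le C\theta.$$

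The middle term has norm at most $m\theta$. For any fixed $\delta>0$ we have $2\|(I-K)\xi\|\le\delta+\delta^{-1}\langle\xi,(I-K)\xi\rangle$. Consequently

$$\|\phi'(x)\xi\|^2\le\sup_{z\ge\eta}\left(R(z)^2+\frac{C\theta}\delta\,\frac z{1+z}\right)+2m\theta+C\delta\theta+O(\theta^2).$$

Since $R(z)=1-z+O(z^2)$, the function under the supremum decreases on a fixed interval $[0,z_0]$ once $\theta$ is small. Beyond $z_0$ it is bounded by a constant less than $1$, by (4.6). The supremum is therefore $1-2\eta+O(\eta^2)$ as $s\to\infty$. Since $2m\theta=\eta$ and $\delta$ is arbitrary,

$$\liminf_{s\to\infty}s(1-\nu_*)\ge\frac1{4m}.$$

Letting $m\downarrow1/8$ completes the proof. □

By Example 3, the best factor of the pseudo-transient iteration itself is $1-1/(4s)$ when $L=\infty$ and $s>1/2$. Its gap below $1$ can thus be enlarged asymptotically by a factor of eight, and by no more. The schemes that approach this limit still require only one factorization of $I+\epsilon\nabla^2f$ per step.

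## 5. Conclusion

For strongly convex potentials with a Lipschitz Hessian, contractivity and transition can hold together along the whole iteration, at a price in step size. In dimension two or higher, the best exponent for a consistent smooth scheme with $N$ evaluation points is $2^{N-1}/(2^N-1)$. Repeated Newton correction of the implicit Euler equation attains it, and for one point it is the exponent of SER.

The barrier concerns Euclidean contraction in a single step, and is not a lower bound on the cost of minimizing $f$. It does not cover schemes that use values of $f$, multistep schemes beyond Example 4, or formulas with $N\ge2$ that are nonsmooth or retuned to $\mu$ and $M$. Whether any of these can improve the exponent remains open.
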